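# Partially-Compressed Least-Squares Without Logarithmic Oversampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial compression speeds up a least-squares problem with $N$ variables by sketching only its quadratic term. For randomized orthogonal system (ROS) sketches, Becker, Kawas, Petrik and Ramamurthy state that $O(N\log^4N/\epsilon^2)$ rows give an $\epsilon$-optimal solution. Sharper tools still leave a term $N\log N$. We show that, at a fixed confidence level, the right number of rows is
$$N/\epsilon^2+N\log\min\{N,\,1/(1-\mu)\},$$
where $\mu$ is the largest leverage score of the data. The upper bound holds for every Hadamard matrix, and a matching lower bound holds for the Walsh–Hadamard matrix. Thus the logarithm disappears unless some leverage score is close to one. Listing each observation twice forces $\mu\le1/2$, so one randomized transform and $O(N/\epsilon^2)$ rows suffice for every problem. The main ingredient is a lower bound of $\sqrt{1-\mu}-\sqrt{N/m}-o(1)$ on the smallest singular value of a sketch with $m$ rows.

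## 1 Introduction

Sketching replaces a tall data matrix by a short random image of it, on which the expensive computations are then carried out. We study its accuracy for the problem
$$x_{\rm LS}=\operatorname*{argmin}_x\ \tfrac12\|Ax-b\|^2,$$
where $A\in\mathbb R^{M\times N}$ has rank $N$ and $A^\top b\ne0$. Given a sketch $\Phi\in\mathbb R^{m\times M}$, the *partially-compressed* estimator of Becker et al. [1] is
$$x_{\rm PCLS}=(A^\top\Phi^\top\Phi A)^{-1}A^\top b .$$
It is also known as the Hessian sketch [3]. Building on [2], Theorem 2 of [1] states that its relative prediction error is at most $\epsilon$ with probability $1-c_1e^{-c_2m\epsilon^2}$. The theorem requires $m\gtrsim N/\epsilon^2$ for sub-Gaussian sketches and $m\gtrsim N\log^4N/\epsilon^2$ for the much faster ROS sketches. The first size is optimal, so we concentrate on the second.

Subspace embedding bounds reduce the ROS size to $O(N\log N/\epsilon^2)$ [4, 5]. Treating invertibility and accuracy separately, as in [6], gives $O(N\log N+N/\epsilon^2)$ at constant confidence. A coupon-collector example shows that $N\log N$ can be necessary [4]. Recent work therefore changes the sketch, by adding a second randomized transform [7] or by using sparse random matrices [8, 9].

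We keep the sketch and determine when the logarithm is needed. Table 1 compares the results.

| Sketch | Data | Number of rows | Reference |
|---|---|---|---|
| ROS | any | $N\log^4N/\epsilon^2$ | [1] |
| ROS | any | $N/\epsilon^2+N\log N$ | from [4, 5, 6] |
| Two-round or sparse | any | $N/\epsilon^2$ | [7, 8, 9] |
| ROS | leverage scores $\le\mu$ | $N/\epsilon^2+N\log\min\{N,\frac1{1-\mu}\}$, tight | **new**: Theorems 2, 3 |
| ROS | any, listed twice | $N/\epsilon^2$ | **new**: Corollary 1 |

*Table 1: Sketch sizes at a fixed confidence level, up to constant factors.*

As in the injection framework of [10], we bound only the lower end of the spectrum. Logarithm-free bounds for one transform were known for random submatrices of the Fourier matrix [11], where the subspace itself is random. General universality bounds [12] need polylogarithmically small summands, which here means vanishing leverage scores. Our subspace is arbitrary, and its leverage scores may be constants.

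The new step is a decomposition of low-degree polynomials in the random signs (Lemma 1). We combine it with two known devices. One is the Gauss-quadrature, or Fock-space, form of the moment method, a version of which we believe also underlies [9]. The other is the golfing scheme of Gross [13].

Section 2 treats invertibility of the sketch, and Section 3 gives the error bounds. The longer proofs are in the appendices. Throughout, $c,C,N_0$ denote positive absolute constants whose values may change.

## 2 Invertibility of ROS Sketches

Let $H\in\{\pm1\}^{M\times M}$ satisfy $H^\top H=MI$. Let $h,h_1,\dots,h_m$ be independent uniformly chosen rows of $H$, written as column vectors. Let $D=\operatorname{diag}(s_1,\dots,s_M)$ contain independent random signs. The *ROS sketch* $\Phi$ has rows $m^{-1/2}h_r^\top D$.

Let $U\in\mathbb R^{M\times N}$ be an orthonormal basis of the range of $A$, with rows $u_j^\top$. The leverage scores $\ell_j=\|u_j\|^2$ lie in $[0,1]$ and sum to $N$. We write
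$$\Lambda=\operatorname{diag}(\ell_j),\qquad \mu=\max_j\ell_j,\qquad \kappa=\frac1{1-\mu}\in[1,\infty],$$
$$K=\frac1m\sum_r h_rh_r^\top,\qquad G=U^\top\Phi^\top\Phi U=U^\top DKDU .$$

We will test $G$ on vectors that depend polynomially on the signs. For such vectors, put $\langle y,z\rangle_D=\mathbb E_D\langle y,z\rangle$, with associated norm $\|\cdot\|_D$. For an $M\times M$ matrix $F$, put
$$|F|_q=\Big(\sum_{j,l}\nu_{jl}|F_{jl}|^q\Big)^{1/q},\qquad \nu_{jj}=\ell_j,\qquad \nu_{jl}=\ell_j\ell_l\quad(j\ne l).$$
The weights sum to at most $2N^2$, which keeps $M$ out of our bounds.

**Lemma 1.** *Let $\psi$ be an $\mathbb R^N$-valued polynomial of degree at most $k$ in the signs, where $k\ge1$ and $\|\psi\|_D=1$. Then $y=DU\psi$ can be written as $y=z+\Lambda^{1/2}g$, where $\|g\|_D\le1$ and*
$$|\langle z,Fz\rangle_D|\le20k^2|F|_q \tag{1}$$
*for every $q\ge2$ and every matrix $F$ that does not depend on $D$.*

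*Proof.* Expand $\psi=\sum_{|T|\le k}\psi_T\prod_{j\in T}s_j$, so that $\sum_T\|\psi_T\|^2=1$. The coefficients of $y$ are $y_{S,j}=\langle u_j,\psi_{S\triangle\{j\}}\rangle$.

For $j\in S$, set $z_{S,j}=y_{S,j}$ and $g_{S,j}=0$. For $j\notin S$, let $\Pi_{S,j}$ be the orthogonal projection onto $\operatorname{span}\{u_i:i\in S,\ i<j\}$, and set
$$z_{S,j}=\langle\Pi_{S,j}u_j,\psi_{S\cup\{j\}}\rangle,\qquad g_{S,j}=\ell_j^{-1/2}\langle(I-\Pi_{S,j})u_j,\psi_{S\cup\{j\}}\rangle ,$$
with $g_{S,j}=0$ if $\ell_j=0$. For fixed $T$, the Gram–Schmidt vectors $\ell_j^{-1/2}(I-\Pi_{T\setminus\{j\},j})u_j$, $j\in T$, are orthogonal and have norm at most one. Bessel's inequality gives $\|g\|_D\le1$.

Next put $W_{jl}=\sum_S|z_{S,j}||z_{S,l}|$, so that $|\langle z,Fz\rangle_D|\le\sum_{j,l}|F_{jl}|W_{jl}$. We bound $W$ in two ways.

First, if $\Pi_S$ projects onto $\operatorname{span}\{u_i:i\in S\}$, then $\sum_j\|\Pi_Su_j\|^2\le|S|$. By Cauchy–Schwarz,
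$$\|z_S\|_1\le\sqrt{k+1}\,\|y_S\|+\sqrt{k-1}\,\Big(\sum_{j\notin S}\|\psi_{S\cup\{j\}}\|^2\Big)^{1/2}.$$
Squaring and summing over $S$ gives $\sum_{j,l}W_{jl}\le2(k+1)+2k(k-1)\le4k^2$.

Second, $|z_{S,j}|\le\sqrt{\ell_j}\,\|\psi_{S\triangle\{j\}}\|$, so $W_{jj}\le\ell_j$. Define $\pi_j=\sum_{T\ni j}\|\psi_T\|^2$ and $\pi_{jl}=\sum_{T\ni j,l}\|\psi_T\|^2$. For $j\neq l$, separating the four possibilities for $S\cap\{j,l\}$ gives
$$W_{jl}\le2\sqrt{\ell_j\ell_l}\,\big(\sqrt{\pi_j\pi_l}+\sqrt{\pi_{jl}}\big).$$
Since $\sum_j\pi_j\le k$ and $\sum_{j\ne l}\pi_{jl}\le k^2$, we obtain $\sum_{j,l}W_{jl}^2/\nu_{jl}\le16k^2+4k^2$. Terms with $\nu_{jl}=0$ have $W_{jl}=0$ and are omitted.

Hölder's inequality now gives
$$\sum|F_{jl}|W_{jl}\le|F|_q\Big(\sum W_{jl}^2/\nu_{jl}\Big)^{1/q}\Big(\sum W_{jl}\Big)^{1-2/q}\le20k^2|F|_q.\qquad\square$$

The entries of $K-I$ are small, so (1) says that the sketch nearly preserves the norm of $z$. The remainder $y-z$ has norm at most $\sqrt\mu$. Hence $z$ is correlated with $y$ whenever $\mu<1$, and it can certify that the image of $y$ is not small.

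**Theorem 1 (Smallest eigenvalue).** *Let $\Phi$ be an ROS sketch.*

*(i) Let $\gamma\in(0,1)$, $\delta\in(0,1/e]$ and $m\ge\max\{N,\ C\gamma^{-10}\log^{11}(N/\delta)\}$. With probability at least $1-\delta$,*
$$\lambda_{\min}(G)\ge\big(\sqrt{1-\mu}-\sqrt{N/m}\big)_+^2-\gamma .$$

*(ii) Let $N\ge N_0$, $\kappa\le N^{1/40}$ and $m\ge CN\log(2\kappa)$. With probability at least $1-1/N$, we have $\lambda_{\min}(G)\ge1/(64\kappa^2)$.*

The proof is in Appendix A. When $\mu\to0$, at any rate, part (i) gives the Gaussian edge $(1-\sqrt{N/m})^2$.

There is no corresponding bound on $\lambda_{\max}(G)$. Take $U=[I;I]/\sqrt2$ and $m=CN$. Some row of $H$ is drawn on the order of $\log N/\log\log N$ times, and each copy contributes about $N/m$ in the same direction. The results below therefore cannot be obtained from a subspace embedding property.

## 3 Approximation Error Bounds

We first express the error through $G$. We have $Ax_{\rm LS}=UU^\top b$ and $Ax_{\rm PCLS}=UG^{-1}U^\top b$. With $v=U^\top b/\|U^\top b\|$, it follows that
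$$\frac{\|A(x_{\rm PCLS}-x_{\rm LS})\|}{\|Ax_{\rm LS}\|}=\|G^{-1}v-v\|\le\frac{\|(G-I)v\|}{\lambda_{\min}(G)}. \tag{2}$$

**Definition 1** ([1])**.** A vector $\hat x$ is *$\epsilon$-optimal* if $\|A(\hat x-x_{\rm LS})\|\le\epsilon\|Ax_{\rm LS}\|$.

We count a singular $G$ as a failure.

**Theorem 2 (Approximation guarantee).** *Let $\Phi$ be an ROS sketch, $\epsilon\in(0,1)$, $\delta\in(0,1/e]$ and $p=\log(1/\delta)$. Then $x_{\rm PCLS}$ is $\epsilon$-optimal with probability at least $1-\delta$ in each of the following cases:*

*(i) $\mu\le\frac12$ and $\displaystyle m\ge C\Big(\frac{N+p^2}{\epsilon^2}+p^{11}\Big)$;*

*(ii) $\mu$ is arbitrary and $\displaystyle m\ge C\Big(\frac{N+p^2}{\epsilon^2}+N\log\frac{\min\{N,\kappa\}}{\delta}\Big)$.*

The proof is in Appendix B. The hypothesis on $\mu$ in (i) can always be arranged.

**Corollary 1.** *For any $A$ and $b$, apply partial compression to $[A;A]$ and $[b;b]$, using an ROS sketch of length $2M$. If $m\ge CN/\epsilon^2$, the result is $\epsilon$-optimal for $(A,b)$ with probability at least $1-\exp(-c\min\{\epsilon\sqrt m,\ m^{1/11}\})$.*

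*Proof.* Repeating the observations preserves $x_{\rm LS}$ and the relative error, and it halves every leverage score. Apply Theorem 2(i). $\square$

With the Walsh–Hadamard matrix, this sketch still costs $O(MN\log M)$ operations. Our last result shows that the bounds cannot be improved.

**Theorem 3 (Lower bound).** *There is an absolute constant $\delta_0>0$ with the following property. Let $0<\epsilon\le\frac12$, $0<\delta\le\delta_0$ and $\mu\in[\frac12,1]$, and put $p=\log(1/\delta)$ and $\kappa=1/(1-\mu)$. Let $H$ be the Walsh–Hadamard matrix, with $M$ sufficiently large in terms of $N,\epsilon,\delta$. Suppose $x_{\rm PCLS}$ is $\epsilon$-optimal with probability at least $1-\delta$ for every problem whose leverage scores are at most $\mu$. Then*
$$m\ge c\Big(\frac{N+p^2}{\epsilon^2}+N\log\min\{N,\kappa\}\Big).$$
*If $\mu=1$, then also $m\ge cN\log(N/\delta)$.*

The proof is in Appendix C. Theorem 2(ii) is thus optimal for all these $\mu$ at fixed small $\delta$, and for all small $\delta$ when the data are unrestricted. Theorem 2(i) is optimal whenever $p^{11}\le(N+p^2)/\epsilon^2$.

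The term $p^2/\epsilon^2$ also corrects [1, Theorem 2(ii)]. For the fast sketch, which uses a single sign matrix, the failure probability cannot be $c_1e^{-c_2m\epsilon^2}$. Its exponent is at most of order $\epsilon\sqrt m$.

## 4 Conclusion

At fixed confidence, the ROS sketch size for partial compression is determined up to a constant by the rank, the accuracy and the largest leverage score. It matches the sub-Gaussian size when that score is bounded away from one, and repeating the data guarantees this.

Two points remain open. We have not determined whether the additive term $p^{11}$ can be removed. We also lack the optimal dependence on $\delta$ when $\mu$ is close to, but smaller than, one.

## Appendix A: Proof of Theorem 1

### A.1 From polynomial test vectors to eigenvalues

**Lemma 2.** *Let $X$ be a bounded random symmetric $N\times N$ matrix. Let $\mathcal V$ be the span of the random vectors $X^ix$, for $0\le i\le n$ and $x\in\mathbb R^N$. Suppose that $\mathbb E\,\psi^\top X\psi\in[\alpha,\alpha']$ whenever $\psi\in\mathcal V$ and $\mathbb E\|\psi\|^2=1$. Then every polynomial $f$ of degree at most $n$ satisfies*
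$$\mathbb E\|f(X)x\|^2\le\|x\|^2\max_{[\alpha,\alpha']}f^2 .$$

*Proof.* Let $T:\mathcal V\to\mathcal V$ be multiplication by $X$ followed by the $L^2$ projection onto $\mathcal V$. This operator is self-adjoint, with spectrum in $[\alpha,\alpha']$. Since $T^ix=X^ix$ for $i\le n$, we have $f(X)x=f(T)x$. $\square$

**Lemma 3.** *Let $m\ge N$, $t\ge10$, $\gamma\in(0,1)$ and $k=2\lceil4t^2/\gamma\rceil$.*

*(a) With probability at least $1-6Ne^{-t}$, we have $\|\Lambda^{1/2}K\Lambda^{1/2}\|\le t$.*

*(b) Fix sampled rows for which this bound holds and $20k^2|K-I|_q\le1$ for some $q\ge2$. Suppose $\langle y,Ky\rangle_D\ge\alpha\ge0$ for every $y$ in Lemma 1. Then $\mathbb P_D(\lambda_{\min}(G)<\alpha-\gamma)\le Ne^{-t}$.*

*Proof.* (a) Independent matrices $0\preceq X_r\preceq I$ satisfy $\mathbb E\operatorname{tr}e^{\sum X_r}\le\operatorname{tr}e^{(e-1)\sum\mathbb EX_r}$ [14]. The summands of $Y=\Lambda^{1/2}K\Lambda^{1/2}$ have norm $N/m\le1$. Hence
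$$\mathbb E\operatorname{tr}(e^Y-I)\le\sum_j(e^{(e-1)\ell_j}-1)\le5N,$$
and Markov's inequality applies.

(b) Since $\|z\|_D\le2$, inequality (1) gives $\langle z,Kz\rangle_D\le5$. Therefore
$$\alpha\le\langle\psi,G\psi\rangle_D=\langle y,Ky\rangle_D\le(\sqrt5+\sqrt t)^2\le4t .$$
The matrix $G$ has degree two in the signs, so Lemma 2 applies to $f(\lambda)=(4t-\lambda)^{k/2}$. Summing over a basis gives $\mathbb E_D\operatorname{tr}(4tI-G)^k\le N(4t-\alpha)^k$. The probability in question is thus at most $N(1+\gamma/(4t))^{-k}\le Ne^{-t}$. $\square$

### A.2 Entrywise estimates

For $x\in\mathbb R^M$, write $[x]_q=(\mathbb E_h|\langle h,x\rangle|^q)^{1/q}$. In particular, $[e_j]_q=1$.

**Lemma 4.** *Let $n\ge N$ and $q\ge2$. Put $\hat K=\frac1n\sum_{r\le n}h_rh_r^\top$ and $\Gamma=(\hat K-I)\Lambda(\hat K-I)$. Then $\mathbb E\Gamma=(NI-\Lambda)/n$, and for fixed $x,x'$:*

*(a) $\|\langle h,\Lambda(\hat K-I)x\rangle\|_{L^q}\le Cq\sqrt{N/n}\,[x]_q$;*

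*(b) $\|e_j^\top(\hat K-I)x\|_{L^q}\le2\sqrt{q/n}\,[x]_q$;*

*(c) $\|x^\top(\Gamma-\mathbb E\Gamma)x'\|_{L^q}\le Cq^{3/2}n^{-1/2}[x]_{2q}[x']_{2q}$.*

*Proof.* The formula for $\mathbb E\Gamma$ follows from $\mathbb Ehh^\top=I$ and $h^\top\Lambda h=N$. We use two standard inequalities. For independent centered variables, Rosenthal's inequality [15] states that
$$\Big\|\sum\xi_r\Big\|_{L^q}\le Cq\Big[\Big(\sum\mathbb E\xi_r^2\Big)^{1/2}+\Big(\sum\mathbb E|\xi_r|^q\Big)^{1/q}\Big].$$
For martingale differences, $\|\sum\xi_r\|_{L^q}^2\le(q-1)\sum\|\xi_r\|_{L^q}^2$ [16]. The latter gives (b) directly.

For (a), put $Q=h^\top\Lambda h_1$ and $f=\langle h_1,x\rangle$. We have $|Q|\le N$. Averaging $Q^2$ over either row, with the other fixed, gives $\sum\ell_j^2\le N$. Using Jensen's inequality for the first bound, we get
$$\mathbb E_h\big(\mathbb E_{h_1}Q^2f^2\big)^{q/2}\le N^{q/2}[x]_q^q,\qquad \mathbb E|Qf|^q\le N^{q-1}[x]_q^q .$$
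Apply Rosenthal's inequality conditionally on $h$, then integrate. The result is $Cq\big((N/n)^{1/2}+(N/n)^{1-1/q}\big)[x]_q$, which proves (a). The same bound holds for partial sums of $\hat K-I=\frac1n\sum_r(h_rh_r^\top-I)$.

For (c), scaling and polarization reduce the claim to $x=x'$ with $[x]_{2q}\le1$. Put
$$\xi_r=n^{-1}\Lambda^{1/2}(h_rh_r^\top-I)x,\qquad S_r=\xi_1+\dots+\xi_r .$$
Then $x^\top(\Gamma-\mathbb E\Gamma)x$ is the sum of the martingale differences
$$2\langle S_{r-1},\xi_r\rangle+\|\xi_r\|^2-\mathbb E\|\xi_r\|^2 .$$
The variable $\langle S_{r-1},\xi_r\rangle$ is the conditional centering of $n^{-1}\langle h_r,\Lambda^{1/2}S_{r-1}\rangle\langle h_r,x\rangle$. By (a) with exponent $2q$ and Cauchy–Schwarz, its $L^q$ norm is at most $Cq/n$. The $L^q$ norm of $\|\xi_r\|^2$ is at most $4N/n^2\le4/n$. The martingale inequality completes the proof. $\square$

If every entry of a random matrix $F$ has $L^q$ norm at most $\theta$, then Markov's inequality gives
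$$\mathbb P(|F|_q>a\theta)\le2N^2a^{-q}. \tag{3}$$

We also record the geometry of Lemma 1. Put $\zeta=\|z\|_D$ and $\beta=(1-\|\Lambda^{1/2}g\|_D^2)^{1/2}$. Expanding $\|y-z\|_D^2=1-\beta^2$ gives $2\langle y,z\rangle_D=\beta^2+\zeta^2$. Together with $\|g\|_D\le1$ and $\zeta\ge1-\sqrt\mu$, this yields
$$\langle y,z\rangle_D\ge\beta\zeta,\qquad \|(I-\Lambda)g\|_D\le\beta,\qquad \beta\ge\sqrt{1-\mu},\qquad \zeta\ge\frac{1-\mu}2. \tag{4}$$

### A.3 Proof of part (i)

Let $\sigma=(\sqrt{1-\mu}-\sqrt{N/m})_+$. We may assume $\sigma^2\ge\gamma$. Set $t=q=2\log(N/\delta)+10$, and take $k$ from Lemma 3 with $\gamma/2$ in place of $\gamma$.

Apply Lemma 4 with $n=m$, and (3) with $a=e$. Outside an event of probability $4N^2e^{-t}$,
$$\tau:=20k^2\max\{|K-I|_q,\ |\Gamma-\mathbb E\Gamma|_q\}\le Ct^{11/2}\gamma^{-2}m^{-1/2}\le\gamma^3/400 .$$
Fix sampled rows for which this bound and the bound in Lemma 3(a) hold. By (1),
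$$\langle z,Kz\rangle_D\le\zeta^2+\tau,\qquad \|\Lambda^{1/2}(K-I)z\|_D^2\le\tfrac Nm\zeta^2+\tau .$$
Using (4), we obtain
$$\langle z,Ky\rangle_D=\langle z,y\rangle_D+\langle z,(K-I)z\rangle_D+\langle\Lambda^{1/2}(K-I)z,g\rangle_D\ge\sigma\zeta-2\sqrt\tau .$$
Put $\theta=\sigma/\zeta$. Since $\zeta\ge\sigma^2/2$, we have $\theta\le2/\sqrt\gamma$. Because $K\succeq0$,
$$\langle y,Ky\rangle_D\ge2\theta\langle z,Ky\rangle_D-\theta^2\langle z,Kz\rangle_D\ge\sigma^2-4\theta\sqrt\tau-\theta^2\tau\ge\sigma^2-\gamma/2 .$$
Lemma 3(b) now gives the claim. The total failure probability is at most $11N^2e^{-t}\le\delta$. $\square$

### A.4 Proof of part (ii)

Here we correct the certificate $z$ in several stages, using fresh rows at each stage.

Let $L=\lceil\log_2(2\kappa)\rceil\le2\kappa$ and $n=\lfloor m/L\rfloor$. By hypothesis, $n/N$ exceeds a constant that we may take as large as needed. Let $K_1,\dots,K_L$ be the averages of $h_rh_r^\top$ over disjoint blocks of $n$ rows, so that $K\succeq\frac1{2L}\sum_iK_i$. Define
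$$R_0=I,\qquad B_i=(I-K_i)R_{i-1},\qquad R_i=\Lambda B_i .$$
Summing $K_iR_{i-1}=R_{i-1}-B_i$ gives
$$\sum_{i=1}^LK_iR_{i-1}=I-\sum_{i=1}^L(I-\Lambda)B_i-\Lambda B_L. \tag{5}$$

Let $\mathbb E_i$ average over block $i$, and put $F_i=B_i^\top\Lambda B_i-\mathbb E_iB_i^\top\Lambda B_i$. Lemma 4 gives
$$\mathbb E_iB_i^\top\Lambda B_i\preceq\tfrac1{64}R_{i-1}^\top R_{i-1}. \tag{6}$$
Induction with Lemma 4(a) shows that $\mathbb E[R_ie_j]_{32}^{32}\le1$ for all $i,j$. Now apply Lemma 4(b) and (c) conditionally on the earlier blocks. All entries of $B_i$ and $F_i$ have $L^{16}$ norm at most $C/\sqrt N$, and so do those of $K-I$. By (3), outside an event of probability $(4L+2)N^{-2}$, each of these matrices has $|\cdot|_{16}$ norm at most $CN^{-1/4}$.

Take $t=2\log N+10$ and $\gamma=1/(64\kappa^2)$ in Lemma 3. Fix sampled rows that satisfy the preceding bounds and the bound in Lemma 3(a). For all the matrices above, and for $(I-\Lambda)B_i$, the right side of (1) is at most
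$$\tau:=C\kappa^4N^{-1/4}\log^4N .$$
By (4), $\beta\zeta\ge\kappa^{-3/2}/2$. Since $\kappa\le N^{1/40}$ and $N\ge N_0$, we have $\tau\le1$ and $L\sqrt\tau\le\beta\zeta/100$.

Put $w_0=\zeta$ and $w_i=\|\Lambda^{1/2}B_iz\|_D$, so that $\|R_iz\|_D\le w_i$. Inequalities (1) and (6) give $w_i^2\le w_{i-1}^2/64+\tau$, and hence $w_i\le8^{-i}\zeta+2\sqrt\tau$. Since $8^{-L}\le\beta/8$,
$$\sum_{i=1}^Lw_i\le\zeta/6,\qquad w_L\le\beta\zeta/6 .$$
Apply (5) to $z$ and pair the result with $y$. In the middle sum, substitute $y=z+\Lambda^{1/2}g$ and use (1) and (4). This gives
$$\sum_i\langle K_iR_{i-1}z,y\rangle_D\ge\beta\zeta-L\tau-\beta\sum_iw_i-w_L\ge\beta\zeta/2 .$$

On the other hand,
$$\langle R_{i-1}z,K_iR_{i-1}z\rangle_D=\|R_{i-1}z\|_D^2-\langle R_{i-1}z,B_iz\rangle_D .$$
This is at most $\zeta^2+\tau$ for $i=1$, and at most $w_{i-1}^2+w_{i-1}w_i$ for $i\ge2$. The sum over $i$ is therefore at most $2\zeta^2$.

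Cauchy–Schwarz now gives $\sum_i\langle y,K_iy\rangle_D\ge\beta^2/8$. Consequently,
$$\langle y,Ky\rangle_D\ge\frac{\beta^2}{16L}\ge\frac1{32\kappa^2}=2\gamma .$$
Lemma 3(b) completes the proof. The total failure probability is at most $(4L+2)N^{-2}+7Ne^{-t}\le1/N$. $\square$

## Appendix B: Proof of Theorem 2

We prove the theorem with failure probability $10\delta$. Replacing $\delta$ by $\delta/10$ changes only the constant.

**Truncation.** Put $a=U^\top Dh$ and $a_r=U^\top Dh_r$. Then $G=\frac1m\sum_ra_ra_r^\top$, and $\mathbb E_haa^\top=I$ for every $D$.

A convex 1-Lipschitz function of the signs exceeds its mean by $\sqrt{8t}$ with probability at most $e^{-t}$ (see [4]). Together with Hoeffding's inequality, this gives, for each fixed $h$ and all $t>0$,
$$\mathbb P_D(\|a\|>\sqrt N+\sqrt{8t})\le e^{-t},\qquad \mathbb P_D(|\langle a,v\rangle|>\sqrt{2t})\le2e^{-t}. \tag{7}$$
We also have $\mathbb E\|a\|^4\le3N^2$ and $\mathbb Ee^{\langle a,v\rangle^2/4}\le\sqrt2$.

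Set $t=8\log(m/\delta)$ and $\rho=(\sqrt N+\sqrt{8t})^2$. Let $\tilde a=0$ if either event in (7) occurs, and $\tilde a=a$ otherwise. Put
$$\tilde G=\frac1m\sum_r\tilde a_r\tilde a_r^\top,\qquad \Sigma=\mathbb E_h\tilde a\tilde a^\top\preceq I .$$
Cauchy–Schwarz gives $\mathbb E\operatorname{tr}(I-\Sigma)\le3Ne^{-t/2}$. Hence each of the events $\{\|I-\Sigma\|\le1/m\}$ and $\{G=\tilde G\}$ has probability at least $1-\delta$.

**The numerator of (2).** We need two variance bounds. First,
$$\mathbb E_h\|a\|^2\langle a,v\rangle^2\le2N+2\,\mathbb E_h(\|a\|-\sqrt N)_+^2\langle a,v\rangle^2 .$$
By (7), Minkowski's inequality and Cauchy–Schwarz, the last term has $L^p(D)$ norm at most $Cp^2$. The left side is therefore at most $C(N+p^2)$ with probability at least $1-\delta$.

Second, for every unit vector $w$, the function $\langle a,w\rangle^2$ is a probability density in $h$. Jensen's inequality for this density gives
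$$\mathbb E_h\langle a,w\rangle^2\langle a,v\rangle^2\le8\log\mathbb E_h\big[\|a\|^2e^{\langle a,v\rangle^2/8}\big].$$
The argument of the logarithm does not depend on $w$ and has mean at most $3N$. With probability at least $1-\delta$, the left side is thus at most $8\log(3N/\delta)$ for all $w$.

For i.i.d. centered vectors with $\|\xi_r\|\le b_0$, Bousquet's inequality [17] implies that, with probability at least $1-e^{-p}$,
$$\Big\|\sum_r\xi_r\Big\|\le2\,\mathbb E\Big\|\sum_r\xi_r\Big\|+\Big(2pm\sup_{\|w\|=1}\mathbb E\langle\xi_1,w\rangle^2\Big)^{1/2}+2b_0p .$$
Apply it conditionally on $D$, with $\xi_r=(\tilde a_r\tilde a_r^\top-\Sigma)v/m$ and $b_0=2\sqrt{2t\rho}/m$. Since $p\log(3N/\delta)\le C(N+p^2)$, we obtain, with probability at least $1-5\delta$,
$$\|(G-I)v\|\le C\Big(\frac{\sqrt N+p}{\sqrt m}+\frac{pt+p\sqrt{Nt}}m\Big).$$

The second fraction is at most a constant times the first. Indeed, $m\ge p^2$ gives $t\le C\sqrt m$, which handles $pt/m$. If $p\le\log m$, then $p\sqrt t\le C\sqrt m$. If $p>\log m$, then $p\sqrt{Nt}\le4\sqrt{Np^3}$, and we use $m\ge p^3$ in case (i) or $m\ge Np$ in case (ii). In both cases, therefore,
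$$\|(G-I)v\|\le\epsilon/4. \tag{8}$$

**Case (i).** We have $\log^{11}(N/\delta)\le C(N+p^{11})$, and we may assume $m\ge100N$. Theorem 1(i) with $\gamma=1/10$ gives $\lambda_{\min}(G)\ge1/4$ with probability at least $1-\delta$. The claim follows from (2) and (8).

**Case (ii).** We also need to bound the weight of $v$ on the small eigenvalues. Let $P$ be the spectral projection of $\tilde G$ onto $[0,\frac12)$, and put $n=\lfloor m/(400\rho)\rfloor$. Fix $D$ with $\|I-\Sigma\|\le1/m$. We claim that
$$\mathbb E[P\mid D]\preceq4^{-n}I. \tag{9}$$

Write $\tilde G-\Sigma=\sum_rX_r$, where $X_r=(\tilde a_r\tilde a_r^\top-\Sigma)/m$. Then $\mathbb EX_r=0$, $\|X_r\|\le\rho/m$ and $\mathbb EX_r^2\preceq(\rho/m^2)I$.

Let $\psi$ have unit $L^2$ norm and belong to the space $\mathcal V$ of Lemma 2 for $\tilde G$. It is a sum of functions of at most $n$ rows each. Let $\mathbb E_r$ average over $h_r$, and put $\Delta_r=\psi-\mathbb E_r\psi$. The Hoeffding decomposition gives $\sum_r\mathbb E\|\Delta_r\|^2\le n$. Hence
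$$\Big|\sum_r\mathbb E\,\psi^\top X_r\psi\Big|=\Big|\sum_r\mathbb E\big[2\Delta_r^\top X_r\mathbb E_r\psi+\Delta_r^\top X_r\Delta_r\big]\Big|\le2\sqrt{\frac{n\rho}m}+\frac{n\rho}m\le\frac18 .$$
Thus $\mathbb E\,\psi^\top\tilde G\psi\in[\frac34,\frac54]$. Lemma 2 gives $\mathbb E(\tilde G-I)^{2n}\preceq16^{-n}I$. Since $P\preceq4^n(\tilde G-I)^{2n}$, this proves (9).

Put $J=\log\frac{\min\{N,\kappa\}}{\epsilon\delta}$, which is at most $p+\log m$. Then $\rho J\le C(NJ+p^2+\log^2m)$. By enlarging the constant in (ii), we can therefore ensure $n\ge C'J$ for any prescribed absolute constant $C'$.

Suppose first that $N<N_0$ or $\min\{N,\kappa\}/\delta\ge N^{1/40}$. Then $\log(N/\delta)\le CJ$. Taking the trace in (9) shows that $P=0$ except with probability $N4^{-n}\le\delta$. Thus $\lambda_{\min}(G)\ge\frac12$, and (2) and (8) finish the proof.

Otherwise $N\ge N_0$, $\kappa\le N^{1/40}$ and $1/N\le\delta$. Theorem 1(ii) gives $\lambda_{\min}(G)\ge1/(64\kappa^2)$ except with probability $\delta$. By (9) and Markov's inequality, $\|Pv\|\le\epsilon/(128\kappa^2)$ except with probability $\delta$. Splitting the spectrum of $G=\tilde G$ at $\frac12$ gives
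$$\|G^{-1}v-v\|\le2\|(G-I)v\|+\frac{\|Pv\|}{\lambda_{\min}(G)}\le\epsilon.\qquad\square$$

## Appendix C: Proof of Theorem 3

We bound each term separately. Invertibility requires $m\ge N$. Index the coordinates by $\mathbb F_2^{\log_2M}$.

We always take $A=U$. Unspecified columns of $U$ are normalized indicators of disjoint pairs of unused coordinates. These coordinates have leverage score $\frac12$.

**The term $p^2/\epsilon^2$.** Take $\delta_0=e^{-100}$. Let $V$ be a subgroup of size $n\in(p/4,p/2]$, and let $b$ and the first column of $U$ equal $\mathbf 1_V/\sqrt n$.

An $\epsilon$-optimal solution satisfies $(G^{-1})_{11}\le1+\epsilon$. Since $G_{11}(G^{-1})_{11}\ge1$, this forces $G_{11}>1-\epsilon$. With probability $2^{-n}$, all signs on $V$ are positive. In that case $G_{11}=nZ/m$, where $Z\sim\operatorname{Bin}(m,1/n)$.

For $n\ge2$, $\eta\le\frac12$ and $\eta^2m/n\ge3$, the reverse Chernoff bound of [18] states that $\mathbb P(Z\le(1-\eta)m/n)\ge e^{-9\eta^2m/n}$. If $m\ge12n$, apply it with $\eta=\max\{\epsilon,\sqrt{3n/m}\}$. If $m<12n$, use $\mathbb P(Z=0)\ge e^{-24}$. In either case,
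$$e^{-p}\ge2^{-n}\exp(-27-9\epsilon^2m/n).$$
This gives $m\ge p^2/(108\epsilon^2)$. It also proves the whole theorem for $N<N_0$, so assume from now on that $N\ge N_0$.

**The term $N/\epsilon^2$.** This is a standard invariance argument, and it applies to every sketch that is independent of the data. Assume $m\le N/\epsilon^2$. Choose $U$ uniformly at random and let $b=Ue_1$. As $M\to\infty$, its leverage scores are at most $\frac12$ with probability tending to one.

Condition on $\Phi$ and write $\Phi=TW$, where $W\in\mathbb R^{m\times M}$ has orthonormal rows. The law of $\sqrt M\,WU$ does not depend on $W$. It converges in total variation to that of a standard Gaussian matrix $[g,Z]$, with first column $g$ [19].

Write $G^{-1}e_1=(x_1,x')$. The last $N-1$ equations give $x'=-x_1Qg$, where
$$Q=(Z^\top T^\top TZ)^{-1}Z^\top T^\top T .$$
Thus $\epsilon$-optimality implies $\|Qg\|\le2\epsilon$.

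In the Gaussian model, $Q$ is independent of $g$. Since $QZ=I$, its $N-1$ singular values are at least $1/\|Z\|$. For $N\ge N_0$, with probability at least $0.9$, we have $\|Z\|\le3\sqrt m$ and, whenever $Q$ is defined, $\|Qg\|^2\ge N/(18m)$. Hence $m\ge N/(72\epsilon^2)$.

**The logarithmic term.** We adapt the coupon-collector example of [4]. Let $V$ be a subgroup of size $n\in(N/2,N]$. Let $r=\lfloor\mu n\rfloor$ columns of $U$ be distinct normalized characters of $V$, extended by zero. The leverage scores on $V$ equal $r/n\le\mu$.

The restriction of $h$ to $V$ takes $n$ equally likely values. Let $X$ count the values that are never drawn. Then $G$ is singular whenever $X>n-r$, and $n-r\le n/\kappa+1$. Moreover, $\mathbb EX\ge ne^{-2m/n}$, and negative correlation gives $\operatorname{Var}X\le\mathbb EX$.

If $\mathbb EX\ge8(n/\kappa+1)$, Chebyshev's inequality makes the failure probability at least $\frac12$. Therefore
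$$m\ge\frac n2\log\frac{\min\{n,\kappa\}}{16}.$$
Together with $m\ge N$, this gives $m\ge cN\log\min\{N,\kappa\}$.

Finally, if $\mu=1$, then $r=n$, and the second-moment bound gives
$$\delta\ge\mathbb P(X\ge1)\ge\frac{\mathbb EX}{1+\mathbb EX}.$$
Hence $\mathbb EX\le2\delta$, so $m\ge\frac n2\log\frac n{2\delta}$. $\square$
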